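# No Spiders Needed: A Short Proof That Conjunctive Query Determinacy Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gogacz and Marcinkowski that conjunctive query determinacy is undecidable. One reduction, from the word problem for semigroups, handles both the unrestricted and the finite version. It does not use the chase.

## I. Introduction

Suppose that the owner of a database publishes only the answers to a few conjunctive queries, called views. A user is interested in some other conjunctive query. Is its answer always fixed by what was published? This is the Conjunctive Query Determinacy Problem (CQDP):

> **Given:** a finite set $\mathcal Q$ of conjunctive queries and a conjunctive query $Q_0$.
>
> **Decide:** whether $\mathcal Q$ *determines* $Q_0$, that is, whether any two structures that give the same answers to all queries of $\mathcal Q$ also give the same answer to $Q_0$.

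We give a new proof of the following result.

**Theorem 1** ([GM15], [GM16]). *CQDP is undecidable, both over arbitrary structures and over finite structures.*

Our instances have a Boolean $Q_0$ and no constants. Section VII shows that unary and binary relations suffice.

The question goes back at least to [LY85]. It is decidable for views with one free variable [NSV10] and for path views [A11], [P11]. For unions of conjunctive queries it is undecidable, by a reduction from the word problem that relies on disjunction [NSV10].

Gogacz and Marcinkowski [GM15] settled the conjunctive case. They represent letters by two-colored structures called spiders, use pairs of spider queries as graph rewriting rules, and simulate a special kind of Thue system. Much of their proof is an analysis of an infinite chase, showing that the side effects of the simulation are harmless. Marcinkowski's tutorial [M20] discusses the area informally and simplifies some of its proofs. We know that text only through its abstract and the account in [KMO22], so our comparison is with the full proofs in [GM15] and [GM16].

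The proof below needs no spiders, no special Thue systems and no induction on a chase. A counterexample to determinacy is written down explicitly, by adding two vertices to the Cayley graph of a monoid. The only result used without proof is the undecidability of the word problem (Theorem 2).

Several ingredients are borrowed.

- Expressing word equations as constraints on paths is standard; see [AV97] and [FSS15].
- The argument of Section IV-A, which goes back and forth between two structures, comes from the theory of path queries [A11]; see also [KMO22, Example 13].
- Our variable $k$, which some views leave free and do not test, plays the role of a spider's knee with a missing calf in [GM15].
- Restricting a query to what one vertex can see, with a second vertex at which everything holds, is close to the relativization and "marsification" used for bag containment in [MO25].

The step we believe to be new is the way the views enforce a dependency. In one structure, a vertex adjacent to everything it sees provides fake witnesses. Equality of the views then forces the other structure to provide real ones.

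### A. The finite and the unrestricted version

The main theorem of [GM15] concerns arbitrary structures. The finite version was proved in a second paper [GM16], which extends the spider technique. All our constructions preserve finiteness, so we obtain the two versions together.

> **Outline.** Section III turns the word problem into a question about labeled graphs. Section IV defines the views. Sections V and VI prove the two directions of the reduction.

## II. Preliminaries

### A. Structures and queries

All structures are relational. A *conjunctive query* (CQ) is a conjunction of atoms in which some variables are existentially quantified. Its answer on a structure is the set of tuples that satisfy it. It is *Boolean* if it has no free variables. We build CQs from other CQs by conjunction and existential quantification, always renaming bound variables apart.

Let $\Lambda$ be a finite nonempty set of binary relation symbols, called *labels*. A *graph* is a possibly empty structure over $\Lambda$. For $t\in\Lambda^*$, a *$t$-path* is a directed path whose labels spell $t$. Paths may repeat vertices.

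### B. TGDs

A *tuple generating dependency* (TGD) is a sentence

$$\forall\bar x\;\big(\Phi(\bar x)\Rightarrow\exists\bar z\;\Psi(\bar x,\bar z)\big),$$

where $\Phi$ and $\Psi$ are conjunctions of atoms and $\bar x$ lists the variables of $\Phi$. We allow $\Phi$, but not $\Psi$, to be empty. The universal quantifiers will not be written.

### C. Thue systems

An instance of the *word problem* consists of a finite alphabet $\mathcal A$, a finite symmetric relation $\Pi\subseteq\mathcal A^+\times\mathcal A^+$, and words $u_0,v_0\in\mathcal A^+$. Call a monoid homomorphism $h:\mathcal A^*\to M$ *separating* if $h(u)=h(v)$ for all $(u,v)\in\Pi$, but $h(u_0)\neq h(v_0)$.

**Theorem 2.** *Given an instance of the word problem, it is undecidable*

*(i) whether a separating homomorphism exists* (Post [P47], Markov [M47]);

*(ii) whether a separating homomorphism into a finite monoid exists* (Gurevich [G66]).

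These results are often stated for semigroups. This makes no difference, since a unit can be adjoined to any semigroup. For the theorem of [GM15] we need only (i).

## III. From words to graphs

**Definition 3.** A TGD $\Phi(\bar x)\Rightarrow\exists\bar z\,\Psi(\bar x,\bar z)$ over $\Lambda$ is a *detour* if every atom of $\Psi$ contains a variable from $\bar z$.

Let $\mathcal T$ be a finite set of detours and let $\exists\bar x\,\Gamma(\bar x)$ be a Boolean CQ over $\Lambda$, called the *goal*. A *countergraph* is a graph that satisfies $\mathcal T$ but not the goal.

**Lemma 4.** *From an instance of the word problem one can compute $\Lambda$, a finite set $\mathcal T$ of detours and a goal, such that a (finite) countergraph exists if and only if a separating homomorphism (into a finite monoid) exists.*

*Proof:* Let $\Lambda=\mathcal A\cup\{e,\triangleright,\triangleleft\}$, with three new symbols. For a word $u=a_1\cdots a_n$ over $\mathcal A$ put $\hat u=a_1e\cdots a_ne$. The set $\mathcal T$ consists of:

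- for each $(u,v)\in\Pi$, the TGD saying that the ends of every $\hat u$-path are also joined by a $\hat v$-path;
- the TGD, with empty left side, saying that there is a $\triangleright\hat u_0\triangleleft$-path.

Each $\hat v$ has length at least two, so every edge of a $\hat v$-path touches one of its existentially quantified inner vertices. Hence all these TGDs are detours. The goal says that there is a $\triangleright\hat v_0\triangleleft$-path.

Let $h:\mathcal A^*\to M$ be separating. Take $M$ as the set of vertices, with an $a$-edge from $m$ to $m\,h(a)$ for all $m\in M$ and $a\in\mathcal A$. Add an $e$-loop at every vertex, a $\triangleright$-loop at the unit, and a $\triangleleft$-loop at $h(u_0)$. There is a $\hat u$-path from $m$ to $m'$ exactly when $m'=m\,h(u)$. So $\mathcal T$ holds. The goal fails, since it would give $h(v_0)=h(u_0)$.

Conversely, let $\mathbb G$ be a countergraph. Let $h(u)$ be the set of pairs of vertices joined by a $\hat u$-path. Then $h$ is a homomorphism into the monoid of binary relations on the vertices of $\mathbb G$, which is finite if $\mathbb G$ is. As $\Pi$ is symmetric, $h(u)=h(v)$ for all $(u,v)\in\Pi$. If $h(u_0)=h(v_0)$ held, we could replace the middle part of a $\triangleright\hat u_0\triangleleft$-path by a $\hat v_0$-path and satisfy the goal. So $h$ is separating. $\Box$

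> **Outline.** We are done with words. From now on $\mathcal T$ is any finite set of detours and $\exists\bar x\,\Gamma(\bar x)$ is any goal.

## IV. The views

### A. Example: there, back, and there again

The query $\exists w,k\;\big(C(w)\wedge B(w,k)\wedge C(k)\big)$ is determined by the three views

$$\exists w\,\big(C(w)\wedge B(w,k)\big),\qquad B(w,k),\qquad \exists k\,\big(B(w,k)\wedge C(k)\big).$$

Indeed, let $\mathbb D_1$ and $\mathbb D_2$ agree on these views, and let the query hold in $\mathbb D_1$ with $k=g$. The first view gives an element $p$ with $\mathbb D_2\models C(p)\wedge B(p,g)$. The second carries $B(p,g)$ back to $\mathbb D_1$, where $C(g)$ holds. So the third view contains $p$, and the query holds in $\mathbb D_2$.

We will keep the first and the last step, but allow the middle one only when the goal holds in a graph attached to $p$. Further views will force that graph to satisfy $\mathcal T$.

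### B. The query $Q_0$ and the set $\mathcal Q$

Extend $\Lambda$ by a unary symbol $C$ and a ternary symbol $H$. Define:

$$
\begin{aligned}
N(w,x,k)&\;=\;H(w,x,k)\wedge\bigwedge_{E\in\Lambda}\big(E(w,x)\wedge E(x,w)\big),\\
\mathit{Key}(k)&\;=\;\exists w\;\big(C(w)\wedge N(w,w,k)\big),\\
\mathit{Sees}(w,x)&\;=\;\exists k\;\big(N(w,x,k)\wedge C(k)\big),\\
Q_0&\;=\;\exists w,k\;\big(C(w)\wedge N(w,w,k)\wedge C(k)\big).
\end{aligned}
$$

The query $Q_0$ can be read in two ways:

$$Q_0\;\equiv\;\exists k\,\big(\mathit{Key}(k)\wedge C(k)\big)\;\equiv\;\exists w\,\big(C(w)\wedge \mathit{Sees}(w,w)\big).\tag{1}$$

For a conjunction $\Phi(\bar x)$ of atoms over $\Lambda$, and new variables $w,k$, put

$$\Phi^*(w,k,\bar x)\;=\;\mathit{Key}(k)\wedge\Phi(\bar x)\wedge\bigwedge_{x\in\bar x}\mathit{Sees}(w,x).$$

**Definition 5.** The set $\mathcal Q$ consists of:

- the *basic views* $\mathit{Key}(k)$, $\mathit{Sees}(w,x)$, and $E(x,y)$ for each $E\in\Lambda$;
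- for each TGD $\tau\in\mathcal T$, of the form $\Phi(\bar x)\Rightarrow\exists\bar z\,\Psi(\bar x,\bar z)$, the view
$$V_\tau(w,k,\bar x)\;=\;\Phi^*(w,k,\bar x)\wedge\exists\bar z\,\Big(\Psi(\bar x,\bar z)\wedge\bigwedge_{z\in\bar z}N(w,z,k)\Big);$$
- for the goal, the view
$$V_\Gamma(w,k,\bar x)\;=\;\Gamma^*(w,k,\bar x)\wedge N(w,w,k).$$

All these queries are CQs, computable from $\Lambda$, $\mathcal T$ and the goal. Theorem 1 therefore follows from Theorem 2, Lemma 4 and our main lemma:

**Lemma 6.** *$\mathcal Q$ determines $Q_0$ (over finite structures) if and only if there is no (finite) countergraph.*

> **Outline.** Call $(\mathbb D_1,\mathbb D_2)$ a *bad pair* if the two structures agree on all views in $\mathcal Q$, while $\mathbb D_1\models Q_0$ and $\mathbb D_2\not\models Q_0$. As $Q_0$ is Boolean, determinacy means that there is no bad pair. We will turn bad pairs into countergraphs, and countergraphs into bad pairs.

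## V. How to find a countergraph

**Lemma 7.** *If there is a bad pair (of finite structures), then there is a (finite) countergraph.*

*Proof:* Let $(\mathbb D_1,\mathbb D_2)$ be a bad pair. By (1) there is $g$ with $\mathbb D_1\models \mathit{Key}(g)\wedge C(g)$. Since $\mathit{Key}$ is a view, $\mathit{Key}(g)$ also holds in $\mathbb D_2$. So there is $p$ with

$$\mathbb D_2\models C(p)\wedge N(p,p,g).\tag{2}$$

Let $W=\{a:\mathit{Sees}(p,a)\}$, and let $\mathbb G$ be the graph induced on $W$. Both are defined by basic views, so they are the same in the two structures. If the structures are finite, so is $\mathbb G$. We note three facts.

- **(a)** For every $a\in W\cup\{p\}$ and every label $E$, both $E(p,a)$ and $E(a,p)$ hold. This follows from (2) and the definitions of $\mathit{Sees}$ and $N$.
- **(b)** If $\mathbb D_1\models N(p,b,g)$, then $b\in W$. This is because $\mathbb D_1\models C(g)$.
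- **(c)** $p\notin W$. Otherwise (1) and (2) would give $\mathbb D_2\models Q_0$.

*The graph $\mathbb G$ satisfies $\mathcal T$.* Let $\tau\in\mathcal T$ be $\Phi(\bar x)\Rightarrow\exists\bar z\,\Psi(\bar x,\bar z)$, and suppose that $\mathbb G\models\Phi(\bar a)$. Then $\mathbb D_2\models\Phi^*(p,g,\bar a)$. Give every variable of $\bar z$ the value $p$. Since $\tau$ is a detour, each atom of $\Psi$ becomes one of the edges in (a). Together with (2), this shows that $\mathbb D_2\models V_\tau(p,g,\bar a)$.

Hence also $\mathbb D_1\models V_\tau(p,g,\bar a)$. So there is a tuple $\bar b$ such that $\mathbb D_1$ satisfies $\Psi(\bar a,\bar b)$, and satisfies $N(p,b,g)$ for each $b$ in $\bar b$. By (b), $\bar b$ lies in $W$. Thus $\mathbb G\models\Psi(\bar a,\bar b)$.

*The graph $\mathbb G$ does not satisfy the goal.* Suppose that $\mathbb G\models\Gamma(\bar a)$. Then $\mathbb D_2\models V_\Gamma(p,g,\bar a)$ by (2). The same holds in $\mathbb D_1$, and in particular $\mathbb D_1\models N(p,p,g)$. By (b) we get $p\in W$, contradicting (c). $\Box$

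## VI. How to hide a countergraph

**Lemma 8.** *If there is a (finite) countergraph, then there is a bad pair (of finite structures).*

*Proof:* Let $\mathbb G$ be a countergraph with vertex set $W$. Add two new vertices $o$ and $p$. For every label, add a loop at $o$, a loop at $p$, and edges in both directions between $p$ and each vertex of $W$. Both $\mathbb D_1$ and $\mathbb D_2$ consist of this graph together with the relations $C$ and $H$ given below, where

$$B=\{(o,o)\}\cup(\{p\}\times W).$$

| | $C$ | $H$ |
|---|---|---|
| $\mathbb D_1$ | $\{o\}$ | $B\times\{o\}$ |
| $\mathbb D_2$ | $\{p\}$ | $(B\times\{p\})\cup\{(o,o,o),(p,p,o)\}$ |

The two structures are finite if $\mathbb G$ is. The first two entries of each $H$-tuple are joined in both directions by edges of all labels. So in each structure $N$ coincides with $H$.

*The basic views.* The edges are the same in the two structures. From the table, and from $(p,p)\notin B$, we read that in both of them

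$$\mathit{Key}=\{o\},\qquad \mathit{Sees}=B.$$

*The query.* By (1), $Q_0$ now holds exactly when $C(o)$ does. So it is true in $\mathbb D_1$ and false in $\mathbb D_2$.

*The views $V_\tau$ and $V_\Gamma$.* Each contains $\mathit{Key}(k)$, so only tuples with $k=o$ matter. With $k=o$, these views are built from basic views and from formulas $N(w,\cdot,o)$, where $w$ is their first free variable. If $w\neq p$, then in both structures $N(w,b,o)$ means $w=b=o$. So the answers can differ only on tuples of the form $(p,o,\bar a)$.

In both structures, $\Phi^*(p,o,\bar a)$ says that $\bar a$ lies in $W$ and $\mathbb G\models\Phi(\bar a)$, and likewise for $\Gamma^*$. Since the goal fails in $\mathbb G$, the formula $V_\Gamma(p,o,\bar a)$ is false in both structures.

Finally, let $\tau\in\mathcal T$ be $\Phi(\bar x)\Rightarrow\exists\bar z\,\Psi(\bar x,\bar z)$. If $\Phi^*(p,o,\bar a)$ fails, then $V_\tau(p,o,\bar a)$ is false in both structures. Otherwise it is true in both:

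- In $\mathbb D_1$, take for $\bar z$ the witnesses that exist in $\mathbb G$ because $\mathbb G\models\tau$. Here $N(p,b,o)$ holds for every $b\in W$.
- In $\mathbb D_2$, give every variable of $\bar z$ the value $p$. Here $N(p,p,o)$ holds, and $\Psi$ holds because $\tau$ is a detour. $\Box$

Lemmas 7 and 8 give Lemma 6, and **Theorem 1 is proved**.

## VII. Getting rid of the ternary relation

**Observation 9.** *Both versions of CQDP remain undecidable when $Q_0$ is Boolean, there are no constants, and all relations are unary or binary.*

*Proof:* In the definition of $N$, replace $H(w,x,k)$ by $P(w)\wedge H'(x,k)$, with new symbols $P$ and $H'$. The proof of Lemma 7 never mentions $H$ and is unchanged. In Lemma 8, let $P=\{o,p\}$ in both structures, and let

$$H'=(W\cup\{o\})\times\{o\}\ \text{ in }\mathbb D_1,\qquad H'=\big((W\cup\{o\})\times\{p\}\big)\cup\{(o,o),(p,o)\}\ \text{ in }\mathbb D_2.$$

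The pairs $(w,x)$ that satisfy $P(w)$ and the edge atoms of $N$ are exactly those in $B\cup\{(p,p)\}$. So in each structure $N$ defines the same relation as before, and hence so does every query. $\Box$
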